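\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{How Many Sampling Temperatures Does a Benchmark Need?}\\
Sharp Bounds for Pass@\(k\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

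\begin{document}
\maketitle

\begin{abstract}
A pass@\(k\) budget can be divided among several sampling temperatures. Jeong
\cite{jeong} showed that \(r\) temperatures suffice for an optimal division on
\(r\) task types. To explain why the best single temperature rises with the
budget, the same paper introduced a response condition: heating is
proportionally more favorable to tasks with lower success. We determine how far
that condition reduces the number of temperatures needed.

For exact optimality it gives no reduction. There are softmax benchmarks that
satisfy the condition and need all \(r\) temperatures. For approximate
optimality it removes all dependence on \(r\) and \(k\). The worst-case loss in
pass@\(k\) from using only \(s\) temperatures is \((1+o(1))/(6s^2)\). For one
temperature it is exactly \(1/4\), because mixing can at best square the
failure probability.

We also find the exchange rate between temperatures and samples. If the budget
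may grow by a factor \(1+\gamma\leq2\), the worst-case number of temperatures
needed to come within \(\eps\) of the original optimum is
\[
\Theta\!\left(\frac1\gamma
\log\!\Big(1+\sqrt{\gamma\log(1+\gamma/\eps)}\Big)\right).
\]
This passes from \(\eps^{-1/2}\) with no extra samples to
\(\log\log(1/\eps)\) with any fixed surplus.
\end{abstract}

\section{Introduction}

Under pass@\(k\), a task counts as solved if any of \(k\) sampled completions
is correct \cite{chen}. The completions need not share a temperature.
Different temperatures solve different problems \cite{wu}, and optimized
mixtures of configurations can outperform the best pure one \cite{osca}. Yet
Orly, Shem-Ur and Oz \cite{orly} find that one temperature, tuned to the
budget, usually recovers much of the gain from an optimal temperature mixture.

The available theory says that an optimal mixture needs no more temperatures
than there are task types (\cite[Proposition~A.2]{jeong}; see also
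\cite{orly}). On a real benchmark that number is in the hundreds. Without
structure nothing better is possible, even approximately, since each task might
be solvable only in its own temperature window. Jeong \cite{jeong} proposes a
natural structure for a different purpose. If the proportional response to
heating is nonincreasing in a task's current success probability, and the
aggregate curves are strictly single-peaked, then the best single temperature
is nondecreasing in \(k\). The mixture results of that paper do not use this
condition.

We therefore ask:
\begin{quote}
When heating favors the harder tasks, how much pass@\(k\) can be lost by using
only a few temperatures?
\end{quote}
The extremal benchmarks turn out to be staircases. Each increase in temperature
unlocks one more task type and slows progress on all the types already
unlocked. An optimal mixture on a staircase can produce any decreasing profile
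of success across types, whereas \(s\) temperatures produce a profile with at
most \(s\) steps. The main work is to show that no other benchmark satisfying
the condition is asymptotically worse.

For finite benchmarks and the relaxed allocation objective of
\cite{jeong,osca}, we prove:
\begin{enumerate}
\item that the worst-case loss with \(s\) temperatures is
\((1+o(1))/(6s^2)\) (Theorem~\ref{thm:main}), and at most \(1/s^2\) for every
\(s\) (Corollary~\ref{cor:explicit});
\item that the exact support bound \(r\) cannot be lowered, even under the
response condition (Corollary~\ref{cor:lower});
\item that if the best single temperature fails with probability \(F\), every
mixture fails with probability at least \(F^2\), and that this is sharp for
every \(F\) (Theorem~\ref{thm:square});
\item upper and lower bounds, equal up to absolute constants, on the number of
temperatures needed for a given error and budget surplus
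(Theorem~\ref{thm:trade}).
\end{enumerate}
All the lower bounds are realized by softmax samplers with three score levels.

We use Carath\'eodory's theorem, systematic sampling \cite{madow}, and the
cube-root spacing rule of scalar quantization \cite{panter}, all of which are
classical. Inverse-square losses from finite menus are also familiar in
economics \cite{wilson,bergemann}. Section~\ref{sec:related} explains how the
present problem differs.

\section{Temperature portfolios}
\label{sec:setup}

A \emph{benchmark} has finitely many task types \(i=1,\dots,r\), masses
\(w_i>0\) summing to one, and a compact temperature interval \(I\). One sample
at temperature \(t\) solves type \(i\) with probability \(p_t(i)\in(0,1)\),
continuously differentiable in \(t\). Samples are independent given the type.
For a random type \(X\) with law \(w\), put
\[
m_t(u)=\E[\partial_t\log p_t(X)\mid p_t(X)=u].
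\]

\begin{assumption}[{Response order; \cite[Assumption~3.1]{jeong}}]
\label{ass:response}
For each interior \(t\), the function \(m_t\) is nonincreasing on
\(\{p_t(1),\dots,p_t(r)\}\).
\end{assumption}

We call such a benchmark \emph{response-ordered}. A \emph{portfolio} is a
finitely supported probability measure \(z\) on \(I\); it spends \(kz_t\)
samples at temperature \(t\). For an integer budget \(k\geq1\), define the
hazards
\[
a_t(i)=-k\log(1-p_t(i)),\qquad H_z(i)=\sum_tz_ta_t(i).
\]
The failure probability at budget \(\kappa k\), that is, one minus the pass
rate, is
\begin{equation}
F_{\kappa k}(z)=\sum_iw_ie^{-\kappa H_z(i)}.
\label{eq:F}
\end{equation}
Let \(F^{(s)}_{\kappa k}\) be its minimum over portfolios with at most \(s\)
atoms, and let \(F_k^\star\) be the minimum of \(F_k\) over all portfolios. By
compactness and Carath\'eodory's theorem, the minima exist and
\(F^\star_k=F_k^{(r+1)}\). Jeong's bound improves this to
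\(F^\star_k=F_k^{(r)}\). Our first object of study is
\[
\Delta(s)=\sup\big(F_k^{(s)}-F_k^\star\big),
\]
where the supremum runs over all response-ordered benchmarks and all \(k\).
Logarithms are natural.

\begin{remark}[Integer counts]
\label{rem:integer}
As in \cite[Proposition~A.2]{jeong}, the counts \(kz_t\) may be fractional.
Convexity gives
\begin{equation}
e^{-(1-\eta)h}\leq e^{-h}+\eta\qquad(h\geq0,\ 0\leq\eta\leq1).
\label{eq:shrink}
\end{equation}
So if \(z\) has \(s<k\) atoms, the integer counts \(\lceil(k-s)z_t\rceil\) use
at most \(k\) samples and fail with probability at most \(F_k(z)+s/k\). Our
lower bounds come from limiting models that do not depend on \(k\), and their
optimal weights can be approximated by multiples of \(1/k\). Both kinds of
bound therefore carry over to integer schedules as \(k\to\infty\) with \(s\)
fixed.
\end{remark}

\subsection{Background: the response order on a finite benchmark}

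Assumption~\ref{ass:response} restricts only conditional averages. With
finitely many types, it restricts the individual tasks as well.

\begin{lemma}[Common ranking and monotone ratios]
\label{lem:order}
The types of a response-ordered benchmark can be labeled so that
\(p_t(1)\geq\dots\geq p_t(r)\) for all \(t\), and \(p_t(j)/p_t(i)\) is
nondecreasing in \(t\) whenever \(i<j\).
\end{lemma}

\begin{proof}
For a pair of types let \(d(t)=\log p_t(i)-\log p_t(j)\). The zeros of \(d\) at
which \(d'\neq0\) are isolated, hence countable. Outside a countable set of
temperatures, therefore, all tied types have equal derivatives, and
\(\partial_t\log p_t(i)=m_t(p_t(i))\) for every \(i\). At these temperatures
the assumption gives \(dd'\leq0\), and continuity extends this to all \(t\).
Thus \(|d|\) is nonincreasing, so \(d\) never leaves zero and never changes
sign. Label the types by their success at the lowest temperature.
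\end{proof}

We use this labeling throughout. Every \(a_t\) and every \(H_z\) is then
nonincreasing in \(i\).

\section{An inverse-square theorem}
\label{sec:main}

\begin{theorem}[Sharp loss from \(s\) temperatures]
\label{thm:main}
\[
\lim_{s\to\infty}s^2\Delta(s)=\frac16.
\]
\end{theorem}

This section proves the upper bound. The lower bound is proved in
Sections~\ref{sec:stair} and~\ref{sec:gibbs}. No bound on the derivatives of
\(p_t\) is assumed, so we cannot simply round temperatures to a fine grid.
Instead we show that optimality forces enough regularity on the temperatures
that are actually used.

For the next two lemmas, assume the conclusion of Lemma~\ref{lem:order} and
allow \(\sum_iw_i\leq1\). Let \(z\) minimize \(F_k\) among portfolios carried
by its own support. Put \(H=H_z\) and
\[
\ip fg=\sum_iw_ie^{-H(i)}f(i)g(i),\qquad\|f\|^2=\ip ff.
\]
Let \(t(x)\), \(0\leq x\leq1\), be the quantile function of \(z\), taken
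continuous at \(0\) and \(1\). It is a nondecreasing step function. Abbreviate
\(p_{t(x)}\) and \(a_{t(x)}\) to \(p_x\) and \(a_x\), so that
\(H=\int_0^1a_x\dd x\). First-order optimality gives a constant \(\lambda>0\)
with
\begin{equation}
\ip{a_x}{1}=\lambda\qquad\text{for all }x.
\label{eq:kkt}
\end{equation}
Define
\[
c_x=a_x(1),\qquad b_x(i)=a_x(i)/c_x\in(0,1],\qquad Q(x)=\|a_x\|^2.
\]

\begin{lemma}[Order along an optimal support]
\label{lem:structure}
The function \(c_x\) is nonincreasing in \(x\), and each \(b_x(i)\) is
nondecreasing in \(x\). For \(x<y\),
\begin{equation}
\ip{a_x}{a_y}\geq Q(y),\qquad\text{equivalently}\qquad
\|a_x-a_y\|^2\leq Q(x)-Q(y).
\label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:order}, \(\rho_i=p_y(i)/p_x(i)\) is nondecreasing in \(i\).
If \(\rho_1>1\), then \(a_y>a_x\) in every coordinate, contrary to
\eqref{eq:kkt}. Hence \(\rho_1\leq1\) and \(c_y\leq c_x\).

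Let \(\chi(p)=-\log(1-p)\). The function
\(\log\chi(e^v)=\log\sum_{n\geq1}e^{nv}/n\) is convex on \(v<0\). Therefore
\(\chi(\rho_1p)/\chi(p)\) is nonincreasing in \(p\), and
\[
\frac{a_y(i)}{a_x(i)}
\geq\frac{\chi(\rho_1p_x(i))}{\chi(p_x(i))}
\geq\frac{\chi(\rho_1p_x(1))}{\chi(p_x(1))}
=\frac{c_y}{c_x}.
\]
This says that \(b_y(i)\geq b_x(i)\).

Let \(j\) be the last index with \(\rho_j\leq1\). Both \(a_x-a_y\) and
\(a_y-a_y(j)\) are nonnegative up to \(j\) and nonpositive after it. By
\eqref{eq:kkt},
\(\ip{a_x-a_y}{a_y}=\ip{a_x-a_y}{a_y-a_y(j)}\geq0\).
\end{proof}

In particular \(Q\) is nonincreasing, and its decrease pays for all squared
movement of the hazard vector. The next lemma limits the size of \(Q\).

\begin{lemma}[Two bounds on \(Q\)]
\label{lem:mass}
We have \(x^2Q(x)\leq1\). With \(Y(x)=\lambda^{-1}\int_x^1Q(y)\dd y\),
\begin{equation}
\frac{\lambda^2}{Q(1)}+\lambda\int_0^1e^{Y(x)}\dd x\leq1.
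\label{eq:mass}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:energy} and \(h^2e^{-h}\leq1\),
\[
x^2Q(x)\leq\Big\|\int_0^xa_y\dd y\Big\|^2\leq\|H\|^2\leq1.
\]
Next let \(W(x)=\ip{\exp(\int_x^1a_y\dd y)}{1}\), with the exponential taken
coordinatewise. Then \(W(0)=\sum_iw_i\leq1\), and
\(W(1)=\ip11\geq\lambda^2/Q(1)\) by Cauchy--Schwarz. The numbers
\(w_ie^{-H(i)}a_x(i)/\lambda\) sum to one. Jensen's inequality for these
weights, followed by \eqref{eq:energy}, gives
\[
-W'(x)=\Big\langle a_x,\exp\int_x^1a_y\dd y\Big\rangle
\geq\lambda\exp\Big(\frac1\lambda\int_x^1\ip{a_x}{a_y}\dd y\Big)
\geq\lambda e^{Y(x)}
\]
at all but finitely many \(x\). Integrate over \([0,1]\).
\end{proof}

We sparsify with the following form of systematic sampling, which is proved in
Appendix~\ref{app:grid}.

\begin{lemma}[Reflected grid]
\label{lem:grid}
Let \(B\) be an interval of length \(\ell>0\), and let \(n\geq1\). There is a
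random positive measure \(\nu\) on \(B\), with mass \(\ell\) and at most
\(n+1\) atoms, that has the following property. For every step function \(f\)
of total variation \(V\) on \(B\), the error
\(\int f\dd\nu-\int_Bf\dd x\) has mean zero and variance at most
\(\ell^2V^2/(12n^2)\).
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let \(s\) be large, and set \(A=s^4\), \(L=3\log s\), and \(\delta=s^{-1/4}\).
All error terms below depend only on \(s\).

\medskip\noindent\emph{Step 1: bounding the hazards.}
Set aside every type that has \(a_t(i)>A\) for some \(t\). By the common
ranking, a single temperature gives hazard above \(A\) to all of them. Giving
it weight \(L/A\) makes their failure probability at most \(e^{-L}=s^{-3}\). By
\eqref{eq:shrink}, scaling the rest of the portfolio by \(1-L/A\) costs at most
\(L/A=o(s^{-2})\). It thus suffices to treat the remaining types, if any, with
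\(s-1\) temperatures. Relabel them starting from \(1\), keep their masses, and
let \(F_k\) denote the sum over these types only.

Let \(I_0=\{t:a_t(1)\geq1/A\}\). If \(I_0\) is empty, all portfolios have
values within \(1/A\) of each other and we are done. Otherwise, moving all
weight outside \(I_0\) into \(I_0\) raises \(F_k\) by at most \(1/A\). So it
suffices to approximate a portfolio \(z\) that is optimal on the compact set
\(I_0\). Lemmas~\ref{lem:structure} and~\ref{lem:mass} apply to \(z\), and
\begin{equation}
1/A\leq c_x\leq A,\qquad Q\leq A^2,\qquad
\int_0^1\sqrt Q\dd x\leq\int_0^1\min(A,1/x)\dd x=1+\log A.
\label{eq:ranges}
\end{equation}

\medskip\noindent\emph{Step 2: blocks.}
For each integer \(m\geq1\) with \(m\delta\leq\min(H(1),L)\), let \(i_m\) be
the last type with \(H(i_m)\geq m\delta\). Partition \([0,1]\) into maximal
intervals, called blocks, on which all the functions
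\[
\Big\lfloor\frac{\log c_x}\delta\Big\rfloor,\qquad
\Big\lfloor\frac{\log\max(Q(x),\delta)}\delta\Big\rfloor,\qquad
\Big\lfloor\frac{\log\max(b_x(i_m),\delta/A)}\delta\Big\rfloor
\]
are constant. There are \(O(\delta^{-1}\log s)\) such functions. Each is
monotone and takes \(O(\delta^{-1}\log s)\) values. The number of blocks is
therefore \(M=O(\sqrt s\log^2s)=o(s)\). Write \(\ell_B>0\) for the length of a
block \(B\).

If \(x,y\) lie in one block, then
\(a_y(i_m)\geq e^{-2\delta}a_x(i_m)-\delta\). Let \(\nu\) be any positive
measure that gives each block \(B\) mass \(\ell_B\), and put
\(\widehat H=\int a_x\dd\nu(x)\). Averaging gives
\(\widehat H(i_m)\geq e^{-2\delta}m\delta-\delta\). For an arbitrary type
\(i\), take \(m=\lfloor\min(H(i),L)/\delta\rfloor\). If \(m\geq1\), then
\(i\leq i_m\) and so \(\widehat H(i)\geq\widehat H(i_m)\). Consequently,
\begin{equation}
\widehat H(i)\geq\min(H(i),L)-\xi,\qquad\xi=2\delta(L+1)=o(1).
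\label{eq:floor}
\end{equation}
For \(m=0\) this inequality is trivial.

\medskip\noindent\emph{Step 3: variation within blocks.}
Let \(V_B(i)\) be the total variation of \(x\mapsto a_x(i)\) on \(B\). Put
\(\sigma_B=(\ell_B\|V_B\|)^{2/3}\) and \(S=\sum_B\sigma_B\). We claim that
\begin{equation}
S\leq4^{1/3}+o(1).
\label{eq:S}
\end{equation}
Use the subscripts \(-\) and \(+\) for the first and last values on \(B\), and
let \(\delta_B=\log(c_-/c_+)\leq\delta\). By Lemma~\ref{lem:structure}, the
downward variation of \(a_x(i)=c_xb_x(i)\) on \(B\) is at most
\((c_--c_+)b_+(i)\leq2\delta_Ba_+(i)\). Thus
\(0\leq V_B\leq a_+-a_-+4\delta_Ba_+\), and \eqref{eq:energy} gives
\(\|V_B\|\leq\sqrt{Q_--Q_+}+4\delta_B\sqrt{Q_+}\). It follows that
\begin{equation}
S\leq\sum_B\ell_B^{2/3}(Q_--Q_+)^{1/3}
+\sum_B\big(4\delta_B\ell_B\sqrt{Q_+}\big)^{2/3}.
\label{eq:two-sums}
\end{equation}
Since \(\sum_B\delta_B^2\leq2\delta\log A\), H\"older's inequality and
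\eqref{eq:ranges} bound the second sum by
\[
4^{2/3}(2\delta\log A)^{1/3}(1+\log A)^{2/3}=o(1).
\]
In the first sum, blocks with \(Q_+<\delta\) have \(Q_-\leq e^\delta\delta\).
By H\"older's inequality they contribute at most
\((e^\delta\delta)^{1/3}=o(1)\) in total.

Every other block has \(Q_-\leq e^\delta Q_+\). On each of these blocks replace
\(Q\) by the affine function running from \(Q_-\) to \(Q_+\). Call the result
\(\widetilde Q\), and set
\[
g=e^{-\delta}\widetilde Q/\lambda,\qquad\Gamma(x)=\int_x^1g(y)\dd y.
\]
Then \(g\) is positive and nonincreasing, \(\Gamma\leq Y\), and
\(g(1)=e^{-\delta}Q(1)/\lambda\). The contribution of these blocks to the first
sum in \eqref{eq:two-sums} is \(e^{\delta/3}\int_0^1(-\lambda g')^{1/3}\dd x\),
where derivatives are taken away from the finitely many breakpoints. By
H\"older's inequality,
\[
\int_0^1(-\lambda g')^{1/3}\dd x
\leq\Big(\lambda\int_0^1e^\Gamma(1/g)'\dd x\Big)^{1/3}
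\Big(\int_0^1ge^{-\Gamma/2}\dd x\Big)^{2/3}.
\]
The last integral is at most \(2\). For the other one, note that
\((e^\Gamma/g)'=e^\Gamma(1/g)'-e^\Gamma\) and that all jumps of
\(e^\Gamma/g\) are upward. So \eqref{eq:mass} gives
\[
\lambda\int_0^1e^\Gamma(1/g)'\dd x
\leq\frac\lambda{g(1)}+\lambda\int_0^1e^\Gamma\dd x\leq e^\delta.
\]
This proves \eqref{eq:S}.

\medskip\noindent\emph{Step 4: sampling.}
Let \(s'=s-1-2M\) and \(n_B=1+\lfloor s'\sigma_B/S\rfloor\), with \(n_B=1\) if
\(S=0\). Apply Lemma~\ref{lem:grid} independently on each block, with parameter
\(n_B\). Let \(\widehat z\) be the image under \(x\mapsto t(x)\) of the sum of
the resulting measures. It is a portfolio with at most \(s'+2M=s-1\) atoms. The
vector \(D=H_{\widehat z}-H\) has mean zero, and
\[
\E\|D\|^2\leq\sum_B\frac{\sigma_B^3}{12n_B^2}
\leq\frac{S^3}{12s'^2}\leq\frac{1+o(1)}{3s^2}.
\]
If \(H(i)\leq L\), then \(D(i)\geq-\xi\) by \eqref{eq:floor}, and so
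\(e^{-D(i)}\leq1-D(i)+e^\xi D(i)^2/2\). If \(H(i)>L\), then
\eqref{eq:floor} gives \(e^{-H_{\widehat z}(i)}\leq e^{\xi-L}\). Summing over
types,
\[
\E F_k(\widehat z)-F_k(z)
\leq\frac{e^\xi}2\E\|D\|^2+e^{\xi-L}
\leq\frac{1+o(1)}{6s^2}.
\]
Some realization of \(\widehat z\) does at least as well as the mean.
\end{proof}

\section{An exact staircase family}
\label{sec:stair}

The lower bounds are easiest to compute in a limiting model.

\begin{definition}[Staircase]
A staircase consists of masses \(w_1,\dots,w_r>0\) summing to one and heights
\(c_1>\dots>c_r>0\). Its \(j\)th \emph{step} is the hazard vector
\((c_j\1\{i\leq j\})_{i\leq r}\). Let \(\Phi_\kappa^{(s)}\) be the minimum of
\(\sum_iw_ie^{-G_i}\) over vectors \(G\) that are \(\kappa\) times a convex
combination of at most \(s\) steps. Put \(\Phi^\star=\Phi_1^{(r)}\).
\end{definition}

With the convention \(G_{r+1}=0\), any such \(G\) has \(G_i\neq G_{i+1}\) for
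at most \(s\) indices \(i\). Write \(\psi(x)=e^{-x}-1+x\), which is positive
for \(x\neq0\).

\begin{lemma}[Any decreasing profile can be optimal]
\label{lem:prescribe}
Given masses \(w_i\) and levels \(H_1>\dots>H_r>0\), there is a staircase with
these masses and the following property. If \(G\) is \(1+\gamma\) times a
convex combination of its steps, then
\begin{equation}
\sum_iw_ie^{-G_i}-\Phi^\star
=\sum_iw_ie^{-H_i}\big[\psi(G_i-H_i)-\gamma H_i\big].
\label{eq:bregman}
\end{equation}
If \(r\geq2\), this staircase has \(\Phi_1^{(r-1)}>\Phi^\star\).
\end{lemma}

\begin{proof}
Put \(v_i=w_ie^{-H_i}\), \(\lambda=\sum_iv_iH_i\), \(H_{r+1}=0\), and
\[
c_j=\frac\lambda{v_1+\dots+v_j},\qquad z_j=\frac{H_j-H_{j+1}}{c_j}.
\]
Summation by parts gives \(\sum_jz_j=1\), and the combination of the steps with
weights \(z_j\) is \(H\). Every step has inner product \(\lambda\) with \(v\).
Hence \(\sum_iv_i(G_i-H_i)=\gamma\lambda\). Since
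\[
e^{-G_i}-e^{-H_i}=e^{-H_i}\big[\psi(G_i-H_i)-(G_i-H_i)\big],
\]
we obtain \eqref{eq:bregman} with \(\sum_iv_i\) in place of \(\Phi^\star\).
Taking \(\gamma=0\) shows that \(H\) is the unique optimal profile, so
\(\Phi^\star=\sum_iv_i\). Producing \(H\) requires all \(r\) steps.
\end{proof}

\begin{proposition}[The extremal staircase]
\label{prop:extremal}
As \(s\to\infty\), there are staircases with \(r=s^2\) equally likely types and
\(\Phi_1^{(s)}-\Phi^\star\geq(1-o(1))/(6s^2)\).
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:prescribe} with \(w_i=1/r\) and \(e^{-H_i}=u_i^2\), where
\(u_i=(i-\frac12)/r\). Let \(G\) use at most \(s\) steps. For a type with
\(u_i=u\) and \(e^{-G_i/2}=y\),
\begin{align}
u^2\psi(G_i-H_i)
&=(y-u)^2+2u^2\big(y/u-1-\log(y/u)\big)\notag\\
&\geq(y-u)^2\big(1+\min(1,u/y)\big).
\label{eq:cell}
\end{align}
Here we used
\(\rho-1-\log\rho=\int_1^\rho\frac{x-1}x\dd x\geq(\rho-1)^2/(2\max(1,\rho))\).

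Identify type \(i\) with the interval of length \(1/r\) centered at \(u_i\).
The vector \(G\) is constant on each of at most \(s+1\) runs, and these runs
partition \([0,1]\). Consider a run \([\alpha,\alpha+\ell]\). The right side of
\eqref{eq:cell} decreases in \(y\) for \(y<u\) and increases for \(y>u\). To
bound its sum from below we may thus assume \(y\in[\alpha,\alpha+\ell]\). By
the variance formula for equally spaced points, the run contributes at least
\[
\Big(1+\frac\alpha{\alpha+\ell}\Big)\frac{\ell^3-\ell/r^2}{12}
\]
to \eqref{eq:bregman}. The terms involving \(\ell/r^2\) total \(O(s^{-4})\).

Fix \(\eta\in(0,1/2)\). If some run has \(\ell>\eta^2\), the loss is at least
\(\eta^6/12-O(s^{-4})\), which exceeds \(s^{-2}\) for large \(s\). Otherwise
the runs with \(\alpha\geq\eta\) have total length at least \(1-2\eta\), and
each has \(\alpha/(\alpha+\ell)\geq1-\eta\). Convexity of the cube then bounds
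the loss below by
\[
\frac{(2-\eta)(1-2\eta)^3}{12(s+1)^2}-O(s^{-4}).
\]
Let \(s\to\infty\) and then \(\eta\to0\).
\end{proof}

\section{A completion-level realization}
\label{sec:gibbs}

Call a benchmark \emph{softmax} if each type has finitely many completions with
fixed scores, and a completion is drawn with probability proportional to
\(\exp(\text{score}/t)\). This is the Gibbs model of \cite[Section~6]{jeong}.
Staircases arise in it from two kinds of error. Low-scoring wrong answers
dilute every task as the temperature rises. High-scoring wrong answers block a
task until the temperature passes a threshold specific to that task.

\begin{proposition}[Staircases are limits of softmax benchmarks]
\label{prop:gibbs}
For every staircase and every \(k\geq1\), there is a sequence of
response-ordered softmax benchmarks with the same types and masses such that
\[
F^{(s)}_{\kappa k}\to\Phi_\kappa^{(s)}\quad\text{for all }s\geq1,\ \kappa>0,
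\qquad\text{and}\qquad F_k^\star\to\Phi^\star.
\]
Each type has three score levels and a unimodal curve \(t\mapsto p_t(i)\).
\end{proposition}

\begin{proof}
Write \(\beta=1/t\) and \(c(\beta)=k\log(1+e^\beta/K)\), where the integer
\(K\) is so large that \(c(2)<c_r\). Define \(\theta_1>\dots>\theta_r>2\) by
\(c(\theta_i)=c_i\), and let \(\beta\) range over \([1,\theta_1]\).

For \(n\geq1\), choose rationals \(R_i\in[e^{-n\theta_i},2e^{-n\theta_i}]\)
with a common denominator \(q\). Give type \(i\) exactly \(q\) correct
completions of score \(0\), \(qK\) wrong ones of score \(-1\), and \(qR_i\)
wrong ones of score \(n\). Then
\[
p_t(i)=\frac1{1+Ke^{-\beta}+R_ie^{n\beta}}.
\]
The denominator is convex in \(\beta\), which gives unimodality.
Differentiating,
\[
\partial_t\log p_t(i)
=\beta^2\Big[n-\big(n+(n+1)Ke^{-\beta}\big)p_t(i)\Big].
\]
Thus \(m_t(u)\) is affine and strictly decreasing in \(u\).

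Fix \(\eta\in(0,1)\) smaller than every gap \(\theta_i-\theta_{i+1}\), and let
\(n\to\infty\). At \(\beta=\theta_j-\eta\), the hazard vector converges to
\(c(\theta_j-\eta)\1\{i\leq j\}\). So each step is available up to an error
that vanishes with \(\eta\).

Conversely, given any \(\beta\), let \(j\) be the largest index with
\(\beta<\theta_j+\eta\). We always have \(a_t(i)\leq c(\beta)\), and
\(p_t(i)\leq e^{-n\eta}\) for \(i>j\). Therefore
\[
a_t(i)\leq c(\theta_j+\eta)\1\{i\leq j\}+o(1)
\]
uniformly in \(t\). So each temperature is dominated by one step, up to a
similar error. Letting \(n\to\infty\) and then \(\eta\to0\) proves the first
limit. The second is the case \(s=r+1\), \(\kappa=1\).
\end{proof}

\begin{corollary}[Lower bounds for softmax benchmarks]
\label{cor:lower}
Fix any \(k\geq1\). For each \(r\geq2\), some response-ordered softmax
benchmark with \(r\) types has \(F_k^{(r-1)}>F_k^\star\). As \(s\to\infty\),
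some response-ordered softmax benchmark with \(s^2\) types has
\(F_k^{(s)}-F_k^\star\geq(1-o(1))/(6s^2)\).
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:gibbs} to the staircases of
Lemma~\ref{lem:prescribe} and Proposition~\ref{prop:extremal}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{A squaring law for one temperature}
\label{sec:square}

For \(s=1\), the worst case can be found exactly at every level of performance.

\begin{theorem}[Mixing at best squares the failure probability]
\label{thm:square}
Every response-ordered benchmark satisfies
\[
F_k^\star\geq\big(F_k^{(1)}\big)^2.
\]
For every \(F\in(0,1)\) and \(k\geq1\), there are response-ordered softmax
benchmarks with two types for which \((F_k^{(1)},F_k^\star)\) is arbitrarily
close to \((F,F^2)\). In particular, \(\Delta(1)=1/4\).
\end{theorem}

\begin{proof}
Put \(F=F_k^{(1)}\) and \(v=1-F\). Lay the types along \([0,1]\) in order, as
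intervals of lengths \(w_i\), and let \(f_t\) equal \(e^{-a_t(i)}\) on the
\(i\)th interval. Each \(f_t\) is nondecreasing, takes values in \((0,1)\), and
has \(\int_0^1(1-f_t)\leq v\). We claim that
\begin{equation}
\int_v^1\log f_t\geq F\log F.
\label{eq:logmean}
\end{equation}
Let \(m=f_t(v)\). If \(m\geq F\), the claim is immediate, so suppose \(m<F\).
Since \(f_t\leq m\) on \([0,v]\), we have
\(\int_v^1(1-f_t)\leq v-v(1-m)=vm\). On \([v,1]\), concavity of the logarithm
gives \(\log f_t\geq(1-f_t)(\log m)/(1-m)\). Hence
\[
\int_v^1\log f_t\geq v\,\frac{m\log m}{1-m}
\geq v\,\frac{F\log F}{1-F}=F\log F,
\]
because \(m\log m/(1-m)\) has derivative \((\log m+1-m)/(1-m)^2\leq0\).

For any portfolio \(z\), Jensen's inequality on \([v,1]\) and
\eqref{eq:logmean} now give
\[
F_k(z)\geq\int_v^1\exp\Big(\sum_tz_t\log f_t\Big)
\geq F\exp\Big(\frac1F\sum_tz_t\int_v^1\log f_t\Big)\geq F^2.
\]

For sharpness, take the staircase with masses \((1-F,F)\),
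\(c_2=\log(1/F)\), and \(c_1\to\infty\). The first step fails with probability
greater than \(F\), and the second with probability exactly \(F\). Putting
weight \(c_1^{-1/2}\) on the first step and the rest on the second gives
failure probability tending to \(F^2\). Now apply
Proposition~\ref{prop:gibbs}. Finally, \(\max_F(F-F^2)=1/4\).
\end{proof}

\section{Trading temperatures for samples}
\label{sec:trade}

For \(0<\eps\leq1\) and \(0\leq\gamma\leq1\), let \(N(\eps,\gamma)\) be the
least \(s\geq1\) such that
\[
F^{(s)}_{(1+\gamma)k}\leq F_k^\star+\eps
\]
for every response-ordered benchmark and every \(k\). Put
\[
T=\log(1+\gamma/\eps),\qquad
\Lambda(\eps,\gamma)=\frac{\log(1+\sqrt{\gamma T})}\gamma,
\]
with the limiting value \(\Lambda(\eps,0)=\eps^{-1/2}\).

\begin{theorem}[The full trade-off]
\label{thm:trade}
There are absolute constants \(0<c<C\) such that
\[
c\,\Lambda(\eps,\gamma)\leq N(\eps,\gamma)\leq C\,\Lambda(\eps,\gamma)
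\qquad(0<\eps\leq1,\ 0\leq\gamma\leq1).
\]
The lower bound holds for softmax benchmarks at each fixed \(k\).
\end{theorem}

\subsection{Upper bound}

\begin{lemma}[Preserving hazard levels]
\label{lem:levels}
Let \(0=h_0<h_1<\dots<h_{s-1}<h_s=\infty\), and let \(z\) be a portfolio on a
response-ordered benchmark. There is a random portfolio \(\widehat z\) with at
most \(s\) atoms and \(\E\widehat z=z\) such that
\[
h_j\leq H_z(i)<h_{j+1}\quad\Longrightarrow\quad
h_j\leq H_{\widehat z}(i)\leq h_{j+1}.
\]
\end{lemma}

\begin{proof}
Extend each \(a_t\) to \((-\infty,r+1]\) as follows. Set \(a_t(r+1)=0\),
interpolate linearly between consecutive indices, and set
\(a_t(x)=(2-x)a_t(1)\) for \(x\leq1\). The hazard of any portfolio is then
continuous and nonincreasing, and it runs from \(\infty\) to \(0\). For
\(1\leq j<s\), let \(x_j\) be the largest point with \(H_z(x_j)=h_j\).

Consider the portfolios \(z'\) on the support of \(z\) that satisfy
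\(H_{z'}(x_j)=h_j\) for \(1\leq j<s\). By monotonicity, each of them satisfies
the stated implication. They form a polytope defined by nonnegativity and \(s\)
linear equations, so each vertex has at most \(s\) atoms. Write \(z\) as an
average of vertices.
\end{proof}

\begin{lemma}[Three kinds of harmless interval]
\label{lem:cells}
Let \(Z\) take values in \([h,h']\subseteq[0,\infty]\) and have finite mean
\(H\). Then \(\E e^{-(1+\gamma)Z}\leq e^{-H}+\eps\) in each of these cases:
\begin{enumerate}[label=(\roman*)]
\item \(e^{-h/2}-e^{-h'/2}\leq\sqrt\eps\);
\item \(h'<\infty\) and \(2(h'-h)^2\leq\gamma h'\);
\item \(h'\leq(1+\gamma)h\).
\end{enumerate}
\end{lemma}

The calculation is in Appendix~\ref{app:cells}. If \(s\) intervals of these
kinds cover \([0,\infty)\), we can trim them to a partition and apply
Lemma~\ref{lem:levels} to an optimal portfolio. Lemma~\ref{lem:cells}, with
\(Z=H_{\widehat z}(i)\) for each \(i\), then shows that
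\(N(\eps,\gamma)\leq s\).

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:trade}]
Since \(e^{-T}=\eps/(\eps+\gamma)\), equal spacing in \(e^{-h/2}\) covers
\([T,\infty)\) by \(\lceil(\eps+\gamma)^{-1/2}\rceil\) intervals of kind (i).
This settles \(\gamma=0\).

For \(\gamma>0\), consecutive points of the sequence \(\gamma j^2/8\),
\(j\geq0\), bound intervals of kind (ii). With
\(R=\min(\sqrt{T/\gamma},1/\gamma)\), the first \(\lceil\sqrt8R\rceil\) of them
cover \([0,\min(T,1/\gamma)]\). If \(\gamma T>1\), cover \([1/\gamma,T]\) by
\(\lceil\log(\gamma T)/\log(1+\gamma)\rceil\) intervals of kind (iii).

We have \(\Lambda\geq R\log2\). Also \(T\geq\gamma/(\eps+\gamma)\), so
\(R\geq(\eps+\gamma)^{-1/2}\geq2^{-1/2}\). Finally,
\(\log(\gamma T)/\log(1+\gamma)\leq2\Lambda/\log2\). All three counts are
therefore \(O(\Lambda)\).
\end{proof}

\begin{corollary}[Explicit bounds]
\label{cor:explicit}
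For every response-ordered benchmark, every \(k\), and every \(s\geq2\),
\[
F_k^{(s)}\leq F_k^\star+s^{-2},\qquad
F_{2k}^{(s)}\leq F_k^\star+\exp(-2^{s-3}).
\]
\end{corollary}

\begin{proof}
The first bound is the case \(\gamma=0\), \(\eps=s^{-2}\) of the count above.
For the second, take \(\gamma=1\) and \(h_j=2^{j-2}\) for \(1\leq j<s\). The
first interval is of kind (ii), the last is of kind (i), and the others are of
kind (iii).
\end{proof}

Thus ten temperatures always come within one percentage point of the optimum.
With a doubled budget, six come within \(0.04\) percentage points of the
original optimum.

\subsection{Lower bound}

Put \(\omega=\eps+\gamma\leq2\) and \(T'=\max(T,2)\). For \(0<h<h'\), define
\[
J(h,h')=\min_{G\in\R}\left[\frac{\psi(G-h)}h+\frac{\psi(G-h')}{h'}\right].
\]
This measures the cost of merging two hazard levels. Call \([h,h']\)
\emph{costly} if it lies in \([1,T']\) and \(J(h,h')>36\omega\).

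\begin{lemma}[Packing costly intervals]
\label{lem:packing}
If there are \(2s\) pairwise disjoint costly intervals, then for each \(k\)
some response-ordered softmax benchmark has
\(F^{(s)}_{(1+\gamma)k}>F_k^\star+\eps\).
\end{lemma}

\begin{proof}
Use the \(4s\) endpoints as the levels in Lemma~\ref{lem:prescribe}. Give an
endpoint \(x\) of the interval \([h,h']\) the mass \(\mu e^x/(xJ(h,h'))\),
where \(\mu\) makes the total mass one. A vector \(G\) built from \(s\) steps
takes equal values at the two endpoints of at least \(s\) of the intervals.
Hence
\[
\sum_iw_ie^{-H_i}\psi(G_i-H_i)\geq s\mu.
\]
For \(x\in[1,T']\) we have \(\eps e^x/x\leq8\omega\). So each interval
contributes at most \(\mu(2\gamma+16\omega)/J(h,h')<\mu/2\) to the sum
\[
\sum_iw_i\big(\gamma H_ie^{-H_i}+\eps\big),
\]
and this sum is less than \(s\mu\). By \eqref{eq:bregman},
\(\Phi^{(s)}_{1+\gamma}>\Phi^\star+\eps\). Apply
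Proposition~\ref{prop:gibbs}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:trade}]
Let \(\Lambda'=\omega^{-1}\log(1+\sqrt{\omega T'})\). If \(T\geq2\), then
\(\gamma\leq\omega\leq2\gamma\), so \(\Lambda\leq2\Lambda'\). If \(T<2\), then
\(\omega\leq8\eps\), so
\(\Lambda\leq\eps^{-1/2}\leq\sqrt{8/\omega}=O(\Lambda')\). By
Lemma~\ref{lem:packing} and \(N\geq1\), the existence of \(n\geq0\) disjoint
costly intervals implies \(N\geq(n+1)/2\). It therefore suffices to find
\(\lfloor c'\Lambda'\rfloor\) of them, for an absolute constant \(c'>0\).

We have \(\psi(x)\geq x^2/2\) for \(x\leq0\), \(\psi(x)\geq x^2/3\) on
\([0,1]\), and \(\psi(x)\geq x/3\) for \(x\geq1\). If \(d=h'-h\), any \(G\) is
at distance at least \(d/2\) from one endpoint. Thus
\begin{equation}
J(h,h')\geq\frac{\min(d^2,d)}{12h'}.
\label{eq:J}
\end{equation}
Put \(b=1000\) and distinguish three cases.

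\emph{Case 1: \(\omega T'\leq1\).} Use intervals of length
\(d=b\sqrt{\omega T'}\) inside \([T'/2,T']\). Then
\(\min(d^2,d)\geq b\omega T'\), and \eqref{eq:J} gives
\(J\geq b\omega/12>36\omega\). At least
\(\lfloor\sqrt{T'/\omega}/(4b)\rfloor\) disjoint ones fit, while
\(\Lambda'\leq\sqrt{T'/\omega}\).

\emph{Case 2: \(\omega T'>1\) and \(b\omega\leq1\).} Use intervals
\([h,(1+b\omega)h]\) inside \([1/(2\omega),T']\). Then \(d=b\omega h\geq1\) and
\(h'\leq2h\), so \(J\geq b\omega/24>36\omega\). At least
\(\lfloor\log(2\omega T')/(2b\omega)\rfloor\) disjoint ones fit, while
\(\Lambda'\leq\omega^{-1}\log(2\omega T')\).

\emph{Case 3: \(b\omega>1\).} Use intervals \([h,bh]\) inside \([1,T']\). If
\(G\geq bh/2\), then \(\psi(G-h)/h\geq b/2-2\), since \(\psi(x)\geq x-1\). If
\(G<bh/2\), then \(\psi(G-bh)/(bh)\geq bh/8\). Hence \(J\geq125>36\omega\). At
least \(\lfloor\log T'/(2\log b)\rfloor\) disjoint ones fit, while
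\(\Lambda'\leq b\log(1+\sqrt{2T'})=O(\log T')\).
\end{proof}

In particular, no fixed number of temperatures always matches the optimal
portfolio exactly, even with twice as many samples.

\section{Related work and claim boundaries}
\label{sec:related}

\paragraph{Temperature portfolios.}
The convex objective \eqref{eq:F} is due to Zhang et al.\ \cite{osca}. Wu et
al.\ \cite{wu} give evidence that temperatures complement one another. Jeong
\cite{jeong} supplies Assumption~\ref{ass:response}, the support bound \(r\),
and a criterion for when two configurations should be mixed, but does not bound
the size of the gain. Orly, Shem-Ur and Oz \cite{orly} also bound the support
by the number of questions, and they justify approximation by a temperature
grid. They explain the modest observed gains through the overlap of unimodal
task profiles and the sensitivity of tasks whose hardness is near the budget.
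Our bounds are worst-case statements that involve no measure of overlap or
smoothness. Unimodality alone cannot give such bounds
(Appendix~\ref{app:necessity}).

\paragraph{Quantization and finite menus.}
The factor \(1/12\) and the cube-root allocation of points in
Section~\ref{sec:main} are those of high-resolution quantization
\cite{panter}. Losses of order \(1/n^2\) from \(n\) service classes or menu
items appear in work of Wilson \cite{wilson} and of Bergemann, Yeh and Zhang
\cite{bergemann}. There each customer receives one item, so the menu quantizes
the types directly. Here every task receives every temperature, and the
temperatures compete for one budget. Staircases reduce to a quantization
problem by equalizing the marginal value of all steps, much as equal-revenue
distributions do in pricing. For general benchmarks,
Lemmas~\ref{lem:structure} and~\ref{lem:mass} take the place of that reduction.

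\paragraph{Priority statement.}
To our knowledge, Theorems~\ref{thm:main}, \ref{thm:square} and
\ref{thm:trade} are new, as is the tightness of the support bound for
response-ordered softmax benchmarks. The objective, the response condition, and
the support bound itself belong to the works cited above.

\section{Limitations and conclusion}

We assume independent samples, an exact verifier, and a portfolio fixed in
advance. Counts are relaxed, so the upper bounds with several temperatures
acquire the term \(s/k\) of Remark~\ref{rem:integer} for integer schedules.
Lemma~\ref{lem:order} shows that the response condition is strong on a finite
benchmark, since it forbids tasks from exchanging ranks. We make no claim that
real models satisfy it. The softmax examples use large score gaps and many
completions, and their aggregate curves need not be single-peaked. We have not
determined \(\Delta(s)\) exactly for any \(s\geq2\). The guarantees in
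Sections~\ref{sec:square} and~\ref{sec:trade} use only the common ranking, so
they also cover models or prompts that order the tasks alike. We do not know
whether the constant \(1/6\) holds in that generality.

Within this model, the response condition leaves the exact support bound \(r\)
unchanged but makes the approximate problem independent of the size of the
benchmark. In the worst case, one temperature loses a quarter and \(s\)
temperatures lose about \(1/(6s^2)\). With any fixed surplus of samples, error
\(\eps\) takes order \(\log\log(1/\eps)\) temperatures.

\appendix

\section{Additional proof details}

\subsection{Proof of Lemma~\ref{lem:grid}}
\label{app:grid}

Rescale so that \(B\) has endpoints \(0\) and \(n\), and let \(U\) be uniform
on \((-\frac12,\frac12)\). Place mass \(\frac12+U\) at \(|U|\), unit masses at
\(U+1,\dots,U+n-1\), and mass \(\frac12-U\) at \(n-|U|\). Almost surely all
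these points are interior. Put \(e(y)=\nu([0,y])-y\).

For \(\frac12\leq y\leq n-\frac12\), the error \(e(y)\) is \(\frac12\) minus
the fractional part of \(y-U\). It has mean zero and variance \(1/12\). For
\(0\leq y<\frac12\), we have \(e(y)=(\frac12+U)\1\{|U|\leq y\}-y\). This has
mean zero and variance
\[
\frac y2+\frac{2y^3}3-y^2
=\frac1{12}-\frac23\Big(\frac12-y\Big)^3\leq\frac1{12}.
\]
The right end is symmetric. If \(f\) has jumps \(d_j\) at the points \(y_j\),
its integration error is almost surely \(-\sum_jd_je(y_j)\). This has mean
zero, and Minkowski's inequality bounds its variance by \(V^2/12\). Undoing the
rescaling multiplies the variance by \((\ell/n)^2\). \qed

\subsection{Proof of Lemma~\ref{lem:cells}}
\label{app:cells}

Write \(\kappa=1+\gamma\leq2\). We may assume \(h<h'\).

(i) If \(h'=\infty\), then \(\E e^{-\kappa Z}\leq e^{-h}\leq\eps\). Otherwise
let \(f\) be the chord of \(e^{-x}\) over \([h,h']\), minus \(e^{-x}\). This
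function is nonnegative and concave on \([h,h']\). Therefore
\[
\E e^{-\kappa Z}-e^{-H}\leq f(H)\leq f(H)+f(h+h'-H)
\leq2f\Big(\frac{h+h'}2\Big)=\big(e^{-h/2}-e^{-h'/2}\big)^2.
\]

(ii) The bound \(e^{-x}\leq1-x+x^2/2\) for \(x\geq0\) gives
\[
\E e^{-\kappa(Z-h)}\leq1-\kappa(H-h)+2(h'-h)(H-h).
\]
Since \(H-h\leq H(h'-h)/h'\), the last term is at most \(\gamma H\). Using
\(1+x\leq e^x\), we get \(\E e^{-\kappa Z}\leq e^{-\kappa H+\gamma H}=e^{-H}\).

(iii) Here \(\kappa Z\geq h'\geq H\) always. \qed

\subsection{Why the hypotheses are needed}
\label{app:necessity}

Without the response order, take \(r\) equally likely types with unimodal
profiles and disjoint temperature windows. Let each hazard reach \(r\log r\)
inside its own window and stay below \(1/r\) outside it. Then
\(F_k^\star\leq1/r\), while \(F_k^{(s)}\geq(1-s/r)e^{-1/r}\). For every fixed
\(s\), the loss tends to one as \(r\to\infty\).

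For a nonatomic population, the conditional average in
Assumption~\ref{ass:response} can conceal the same behavior. Let \(X\) be
uniform on \(\R/\mathbb Z\), let \(I\) have length one, and put
\(p_t(X)=g(X-t)\) for a smooth even function \(g\) with values in \((0,1)\).
The reflection \(X\mapsto2t-X\) preserves \(p_t\) and negates its derivative,
so \(m_t\equiv0\). Choose \(g\) so that the hazard is at least \(r\log r\)
within distance \(1/(2r)\) of zero and at most \(1/r\) beyond distance
\(1/r\). Then \(r\) equally spaced temperatures with equal weights fail with
probability at most \(1/r\). Any \(s\) temperatures fail with probability at
least \((1-2s/r)e^{-1/r}\). An extension to nonatomic populations must
therefore assume more than the conditional form of the response order.

\end{document}
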